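\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\MK{\mathcal K}
\newcommand\MQ{\mathcal Q}
\newcommand\ML{\mathcal L}
\newcommand\MH{\mathcal H}
\newcommand\MF{\mathcal F}
\newcommand\MI{\mathcal I}
\newcommand\MB{\mathcal B}
\newcommand\MW{\mathcal W}
\newcommand\EE{\mathsf E}
\newcommand\poly{\mathrm{poly}}
\newcommand\Diag{\mathrm{Diag}}
\newcommand\wdeg{\operatorname{wdeg}}
\newcommand\ep{\varepsilon}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}

\title[The price of polynomial bit size]{The price of polynomial bit size in sum-of-squares bounds for the chromatic number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

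\begin{abstract}
Sum-of-squares (SOS) hierarchies bound the chromatic number of a graph from below by refuting $t$-colorability. A refutation of fixed degree may need coefficients with exponentially many bits. For the copositive formulation of the chromatic number, Palomba, Slot, Vargas \& Mastrolilli (2025) obtain tractable bounds by confining the variables to a box. We ask how many colors such a restriction can cost. For SOS proofs of degree $2d$, the answer is exactly $d$. If $(t+d)$-colorability has any refutation of degree $2d$, then $t$-colorability has one of the same degree with coefficients at most $2^{\poly(n)}$. Hence the SOS bound can be located in an interval of length $d$ in polynomial time, for every graph. Conversely, there are graphs on which $d$ colors are lost even if the degree is raised to any given constant, and locating the bound in an interval of length $d-1$ is as hard as exact semidefinite feasibility. For level $r$ of Parrilo's copositive hierarchy, the worst-case cost of the box lies between $\lfloor r/2\rfloor+1$ and $r+1$ colors. In particular, at no level do the unrestricted relaxations always have polynomially bounded optimal solutions.
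\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a graph on $n\geq2$ vertices, and let $G_t$ be its cartesian product with the complete graph $K_t$. Gvozdenovi\'c \& Laurent~\cite{GL08} expressed the chromatic number of $G$ as a copositive program in two variables:
\begin{equation}\label{CP}\tag{CP}
\chi(G)=\max\big\{y : M(y,z):=M_1(y,z)\oplus\dots\oplus M_n(y,z)\text{ is copositive}\big\}.
\end{equation}
The blocks are given in terms of the adjacency matrix $A_{G_t}$ and the all-ones matrix $J$ by
\[
M_t(y,z):=\frac{t-y}{n^2}J+z\big(n(I+A_{G_t})-J\big).
\]
Replacing copositivity by a sum-of-squares condition of fixed degree turns \eqref{CP} into a semidefinite program of polynomial size, whose value is a lower bound on $\chi(G)$.

Polynomial size does not imply polynomial running time, since all good solutions may be doubly exponentially large. Palomba, Slot, Vargas \& Mastrolilli~\cite{PSVM25} studied this issue for general copositive programs. For \eqref{CP}, they left open whether the relaxations have optimal solutions of magnitude $2^{\poly(n)}$, a property they call (PBOS). They showed that the relaxations become tractable once $(y,z)$ is confined to a box. This suggests a quantitative question, which makes sense for any sum-of-squares approach to coloring:
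\begin{center}
\emph{How many colors are lost by insisting on polynomial bit size?}
\end{center}

\begin{ex}
The lowest semidefinite bounds obtained from the graphs $G_t$ are variants of the Lov\'asz theta number of the complement of $G$, rounded up to an integer~\cite{GL08}. Theta numbers can be approximated efficiently. So only the rounding is in doubt, and at most one color is at stake.
\end{ex}

At higher levels this argument is not available. There is a separate feasibility problem for each $t$, and a priori a long run of them could be infeasible by a doubly exponentially small margin. We show that the length of such a run is bounded in terms of the degree alone. For the standard sum-of-squares hierarchy we determine its maximum length exactly.

\subsection{Sum-of-squares relaxations}

A \emph{partial coloring} is a map $\sigma:S\to[t]$ with $S\subseteq V$, and we write $|\sigma|=|S|$. It is \emph{improper} if it makes some edge monochromatic, and \emph{proper} otherwise. Let $x_{vc}$ be the function on $[t]^V$ indicating that $v$ has color $c$, and put $x^\sigma=\prod_{v\in S}x_{v\sigma(v)}$. Let $\MF_j$ be the span of the $x^\sigma$ with $|\sigma|\le j$.

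A \emph{refutation of $t$-colorability} of degree $D$ is an identity of functions on $[t]^V$,
\begin{equation}\label{eq:ref}
-1=\sum_i x^{\beta_i}q_i^2+\sum_{\sigma\text{ improper},\ |\sigma|\le D}h_\sigma x^\sigma ,
\end{equation}
in which each term $x^\beta q^2$ satisfies $q\in\MF_j$ and $|\beta|+2j\le D$ for some $j$. Its \emph{weight} is $\sum_\sigma|h_\sigma|$. Averaging \eqref{eq:ref} over $[t]^V$ shows that the weight also bounds the terms $x^{\beta_i}q_i^2$, up to a factor $2^{\poly(n)}$.

A \emph{level} $\MH$ specifies $D$ and the \emph{allowed} terms $x^\beta q^2$. We consider the three families below, where $d\geq1$ and $r\geq0$. The last two columns are constants that appear in our results.
\[
\begin{array}{c|c|c|c|c}
\MH & D & \text{restriction} & k(\MH) & g(\MH)\\ \hline
\ML^{(d)} & 2d & \beta=\emptyset & d & d\\
\MK^{(r)} & r+2 & \text{none} & r+1 & \lfloor r/2\rfloor+1\\
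\MQ^{(r)} & r+2 & j\le 1 & r+1 & \lfloor r/4\rfloor+1
\end{array}
\]
The first row is the usual SOS (Lasserre) hierarchy~\cite{Las01,Par00}.

\begin{df}
We let $\chi_\MH(G)$ be the least $t$ for which $t$-colorability has no refutation at level $\MH$. We let $\chi_\MH(G;W)$ be the least $t$ for which it has no such refutation of weight at most $W$. Thus $\chi_\MH(G;W)\le\chi_\MH(G)\le\chi(G)$.
\end{df}

\subsubsection*{Relaxations of the copositive program}
The other two rows are named after matrix cones~\cite{Par00,dKP02,PVZ07}. A matrix $M$ lies in the cone $\MK^{(r)}$ if $(\sum_ix_i)^rx^TMx$ is a sum of terms $mq^2$ of degree $r+2$, where $m$ is a monomial and $q$ is a form. It lies in $\MQ^{(r)}$ if one can take $\deg q\le1$. For either cone $\MH$, the relaxation of \eqref{CP} and its boxed version from \cite[Section~6]{PSVM25} are
\begin{align}
p_\MH(G)&=\sup\{y: M(y,z)\in\MH\},\label{CPH}\tag{CP-H}\\
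p'_\MH(G;R)&=\sup\{y: M(y,z)\oplus\Diag(2R\pm y,\,2R\pm z)\in\MH\}.\label{CPB}\tag{CP$'$-H}
\end{align}
For $n^2\le R\le2^{\poly(n)}$, the value $p'_\MH(G;R)$ can be approximated to any precision in polynomial time~\cite{PSVM25}.

\subsection{Our contributions}

Our main result says that large coefficients are worth only a constant number of colors. It makes no assumption on the graph and does not increase the degree.

\begin{thm}\label{THM:main}
Fix a level $\MH$ and let $k=k(\MH)$. There is a $W\le2^{\poly(n)}$ such that every graph $G$ on $n$ vertices satisfies
\[
\chi_\MH(G)-k\le\chi_\MH(G;W)\le\chi_\MH(G).
\]
Moreover, an integer $t$ with $t\le\chi_\MH(G)\le t+k$ can be computed in polynomial time.
\end{thm}

\subsubsection*{Tightness}
By \emph{semidefinite feasibility} we mean deciding exactly whether a system $\langle A_i,X\rangle=b_i$, $X\succeq0$ with integer data has a solution. No polynomial-time algorithm is known for this problem.

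\begin{thm}\label{THM:tight}
Fix a level $\MH$ and let $g=g(\MH)$.
\begin{enumerate}
\item For every fixed level $\MH'$, there are $c>0$ and arbitrarily large graphs with
\[
\chi_\MH(G)\ge4g\qquad\text{and}\qquad\chi_{\MH'}\big(G;2^{2^{cn}}\big)\le3g .
\]
\item Semidefinite feasibility reduces in polynomial time to distinguishing between $\chi_\MH(G)\le3g$ and $\chi_\MH(G)\ge4g$.
\end{enumerate}
\end{thm}

For $\MH=\ML^{(d)}$ we have $k=g=d$, so the two theorems match. In particular, $\chi_{\MH}\le3d$ can be distinguished from $\chi_{\MH}\ge4d+1$ in polynomial time, while distinguishing it from $\chi_{\MH}\ge4d$ is equivalent to semidefinite feasibility.

\subsubsection*{The cost of the box}
Our last result transfers both theorems to \eqref{CP}.

\begin{thm}\label{THM:cop}
Fix $\MH\in\{\MK^{(r)},\MQ^{(r)}\}$ and let $g=g(\MH)$.
\begin{enumerate}
\item Every graph satisfies $p_\MH(G)=\chi_\MH(G)$.
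\item There is an $R\le2^{\poly(n)}$ such that every graph on $n$ vertices satisfies
\[
p'_\MH(G;R)\ge p_\MH(G)-(r+1)-2^{-n}.
\]
\item There are $c>0$ and arbitrarily large graphs for which $p_\MH(G)\ge4g$, while every feasible point of \eqref{CPH} satisfies $y\le3g+2^{-2^{cn}}|z|$.
\end{enumerate}
\end{thm}

By part (3), property (PBOS) fails at every level, which settles the point left open in \cite[Section~6.2]{PSVM25}. Parts (2) and (3) show that the worst-case cost of the box is of order $r+1$. For $r\ge1$ we do not determine its exact value.

\subsection{Technical overview}

By duality, Theorem~\ref{THM:main} asks us to turn an almost proper pseudo-distribution on $t$-colorings into an exactly proper one on $(t+k)$-colorings. The linear constraints are easy to restore. The difficulty is to keep the moment matrices positive semidefinite, as they may have tiny eigenvalues. We first recolor some random vertices with the $k$ new colors, and then permute all colors. After this step, every direction is either null because of the edge constraints or has norm at least $2^{-\poly(n)}$ (Section~\ref{sec:main}). The reason is that recoloring gives access to certain mixed differences of a polynomial, and these determine its leading part modulo the edge constraints. The latter fact concerns the top homology of a complex of partial colorings, and we prove it in Section~\ref{sec:boxes}.

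Section~\ref{sec:cop} relates pseudo-distributions to \eqref{CPH} and \eqref{CPB}. In Section~\ref{sec:examples} we construct graphs that are extremely close to $3$-colorable in the pseudo-distribution sense, but have no strict vector $3$-coloring. We then show that degree $2d$ suffices to extract a fourth color from each part of a join of $d$ such graphs.

\subsection{Related work}

O'Donnell~\cite{OD17} pointed out that SOS proofs of low degree may need huge coefficients. Sufficient conditions that exclude this are given in \cite{RW17,GPS23,PSVM25,BMV25,Mas26}. In the discrete setting, they ask that the low-degree identities of the solution set be derivable or efficiently constructible. One cannot expect this for colorings, where the validity of the identity $1=0$ is already coNP-hard. We borrow from \cite{RW17,GPS23} the strategy of identifying the kernel of a moment matrix and bounding its other eigenvalues. In our case the matrix does not come from actual solutions, as there may be none. We know of no earlier additive guarantee for these bounds beyond the lowest level.

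For a complete graph, the complex in Section~\ref{sec:boxes} is a chessboard complex. Its connectivity and top homology are studied in \cite{BLVZ94,SW07}, and our covering argument is of the kind used in \cite{BLVZ94}. The direct sums in \eqref{CPH} and \eqref{CPB} need care, because the cones $\MK^{(r)}$ are not closed under them~\cite{LV23}.

The building block of our examples uses several known ideas. Raghavendra \& Weitz~\cite{RW17} and Hakoniemi~\cite{Hak21} simulate repeated squaring over Boolean variables by means of Grigoriev's knapsack functional~\cite{Gri01}. We express their counting constraints by bijections, with moments in the spirit of Potechin~\cite{Pot19}. Our gadgets are categorical powers of $K_3$; see \cite{GRRSV20} for vector colorings of such products. Repeated squaring is used to make a semidefinite program bounded by Bhardwaj, Chen \& Narayanan~\cite{BCN26}, who reduce semidefinite feasibility to questions about the Max-Cut relaxation.

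\section{Preliminaries}

The level $\MH$ is fixed throughout, and $\poly(n)$ may depend on it. The number of colors is always at most $n+k(\MH)$.

\subsection{Notations}
Let $\MI_j\subseteq\MF_j$ be the span of the $x^\sigma$ with $\sigma$ improper and $|\sigma|\le j$. Note that $\MI_i\MF_j\subseteq\MI_{i+j}$. The monomials $x^\sigma$ with $|\sigma|\le j$ that avoid the last color form the \emph{standard basis} of $\MF_j$. For a linear combination $q$ of monomials, $\|q\|_1$ is the sum of the absolute values of its coefficients.

A formal combination $\zeta=\sum_\sigma\zeta_\sigma[\sigma]$ of colorings of a set $S$ is \emph{balanced} if it becomes zero when any one vertex of $S$ is forgotten. For two colorings $\tau,\alpha$ of $S$, an example is
\[
\partial(\tau,\alpha):=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\big[\tau|_U\cup\alpha|_{S\setminus U}\big].
\]
We put $\langle\zeta,q\rangle=\sum_\sigma\zeta_\sigma\,q|_\sigma$, where $q|_\sigma$ arises from $q$ by fixing the colors on $S$ to $\sigma$. A balanced $\zeta$ annihilates every monomial whose domain does not contain $S$. Hence, with $\MF_j=0$ for $j<0$,
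\begin{equation}\label{eq:drop}
\langle\zeta,q\rangle\in\MF_{j-|S|}\qquad(\zeta\text{ balanced},\ q\in\MF_j).
\end{equation}

\subsection{Bit size}

\begin{lemma}\label{lem:bits}\leavevmode
\begin{enumerate}
\item Let $A$ be an integer matrix with $\poly(n)$ columns and entries of magnitude at most $2^{\poly(n)}$. If $Ac=b$ is solvable, then it has a solution with $\|c\|_1\le2^{\poly(n)}\|b\|_\infty$.
\item Let $\mathsf U$ be the uniform average on a set $\Omega$ of size at most $2^{\poly(n)}$. Let $m,f_1,\dots,f_N:\Omega\to\{0,1\}$ with $N\le\poly(n)$. Suppose that a linear functional $L$, defined on a space of functions on $\Omega$, satisfies $L(mq^2)\ge-\eta\|c\|_1^2$ for all $q=\sum c_if_i$. Then $(L+2^{\poly(n)}\eta\,\mathsf U)(mq^2)\ge0$ for all such $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is Cramer's rule for a maximal nonsingular submatrix. In part (2), we may use (1) to change $c$, without changing $mq$, so that $\|c\|_1\le2^{\poly(n)}\max|mq|$. Finally, $\max|mq|^2\le|\Omega|\,\mathsf U(mq^2)$.
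\end{proof}

\subsection{Pseudo-colorings}
A linear functional $L$ on $\MF_D$ is \emph{positive} (at level $\MH$) if $L(1)=1$ and $L$ is nonnegative on all allowed terms. Its \emph{error} is the maximum of $|L(x^\sigma)|$ over the improper $\sigma$ with $|\sigma|\le D$. A \emph{pseudo-coloring} is a positive functional of error zero. A pseudo-coloring with $t$ colors is also one with $t+1$ colors. Let $\ep_\MH(G,t)$ be the least error of a positive functional with $t$ colors.

\begin{lemma}\label{lem:dual}
Write $\ep=\ep_\MH(G,t)$.
\begin{enumerate}
\item Positive functionals satisfy $|L(x^\sigma)|\le1$ for $|\sigma|\le D$.
\item If a refutation of weight $W$ exists, then $\ep\ge1/W$. If $\ep>0$, then a refutation of weight at most $2/\ep$ exists. In particular, $\chi_\MH(G)$ is the least $t$ that admits a pseudo-coloring.
\item One can compute $\ep$ up to an additive error $\eta$ in time $\poly(n,\log(1/\eta))$.
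\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the cone generated by the allowed terms. It contains $1\pm x^\sigma$. For $\MK^{(r)}$ and $\MQ^{(r)}$ this is clear. For $\ML^{(d)}$, write $x^\sigma=ab$ with monomials $a,b\in\MF_d$ and use
\[
2(1\pm ab)=(a\pm b)^2+(1-a)^2+(1-b)^2 .
\]
This proves (1), and shows that $1$ is an interior point of $\mathcal C$.

The first claim of (2) follows by applying a positive functional to \eqref{eq:ref}. For the second, the minimax theorem gives a combination $h$ of improper monomials with $\|h\|_1\le1$ and $L(h)\ge\ep$ for all positive $L$. Then $h-\ep$ lies in the closure of $\mathcal C$, so $h-\ep/2\in\mathcal C$. Multiplying by $2/\ep$ gives the refutation.

In the coordinates of the standard basis, the positive functionals form a spectrahedron of polynomial size. It lies in a cube by (1), and it contains a ball of radius $2^{-\poly(n)}$ around the uniform average by Lemma~\ref{lem:bits}(2). The error is a convex piecewise linear function on it, so (3) follows from the ellipsoid method~\cite{GLS88}.
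\end{proof}

\section{Spanning the cycles of a coloring complex}\label{sec:boxes}

Consider a graph whose vertex set $S$ is partitioned into nonempty stable sets $C_1,\dots,C_s$. Each vertex $v$ has a finite list $A_v$ of colors, and all lists contain a common set $A$. A \emph{cycle} is a balanced combination of proper list colorings of $S$. A \emph{cube} is a cycle $\partial(\tau,\alpha)$ such that
\begin{itemize}
\item $\tau$ is a proper list coloring of $S$,
\item $\alpha:S\to A$ has exactly the color classes $C_1,\dots,C_s$, and
\item $\tau$ and $\alpha$ have no color in common.
\end{itemize}

\begin{thm}\label{thm:cubes}
If $|A|\ge|S|+s$, then the cubes span all cycles.
\end{thm}

The bound cannot be lowered in general. A single edge with three colors has a nonzero cycle and no cube.

\begin{proof}
Let $\Delta$ be the simplicial complex of proper partial list colorings, including the empty one. We grade its real chain complex by the number of colored vertices, so that $H_i(\Delta)$ is reduced homology in dimension $i-1$. Orient the faces by an ordering of $S$. Then $H_{|S|}(\Delta)$ is the space of cycles. We prove the following for all $A$, by induction on $s$:
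\begin{equation}\label{eq:ind}
\text{for $i\le|A|-s$, $H_i(\Delta)$ is zero if $i\ne|S|$, and is spanned by cubes if $i=|S|$.}
\end{equation}
For $s=0$ the only face is empty, and it is a cube. Let $s\ge1$, $C=C_s$ and $m=|C|$. For nonempty $J\subseteq A$, let $\Delta_J$ consist of the faces in which no vertex outside $C$ has a color in $J$.

We first compute the homology of $\Delta_J$. Chains lie in the tensor product, over $v\in S$, of the two-term complexes with basis $1$, $e_a$ $(a\in A_v)$ and boundary map $e_a\mapsto1$. Fix $c\in J$. For $v\in C$, pass to the basis $1$, $e_c$, $e_a-e_c$ $(a\ne c)$. In $\Delta_J$, giving color $c$ to a vertex of $C$ never creates a conflict. So the chains of $\Delta_J$ are spanned by those products of new basis elements that become faces of $\Delta_J$ when $e_a-e_c$ is read as $e_a$.

Since $e_a-e_c$ has zero boundary, this chain complex splits according to which factors $e_a-e_c$ occur. If some $v\in C$ carries no such factor, the summand has the acyclic complex $e_c\mapsto1$ as a tensor factor, and has no homology. Therefore
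\[
H_p(\Delta_J)=\bigoplus_{\tau}\partial(\tau,c)\otimes H_{p-m}(\Delta^{J,\tau}).
\]
Here $\tau$ runs over the list colorings of $C$ that avoid $c$. The complex $\Delta^{J,\tau}$ is that of the graph on $S\setminus C$, where each list loses $J$ and the colors that $\tau$ gives to neighbors. These lists share the set $A\setminus(J\cup\tau(C))$, of size at least $|A|-|J|-m$. By induction,
\begin{equation}\label{eq:vanish}
H_p(\Delta_J)=0\qquad\text{if $p\ne|S|$ and $p\le|A|-s-|J|+1$.}
\end{equation}
If $|S|\le|A|-s$, induction also shows that $H_{|S|}(\Delta_{\{c\}})$ is spanned by products of $\partial(\tau,c)$ with cubes of $\Delta^{\{c\},\tau}$. These products are cubes of $\Delta$.

Now let $0\le i\le\min\{|S|,|A|-s\}$, and put $\Delta'=\bigcup_{c\in A}\Delta_{\{c\}}$. Since $i<|A|$, every face with $i$ vertices misses a color of $A$ and so lies in $\Delta'$. Hence $H_i(\Delta')\to H_i(\Delta)$ is onto. The intersections of the complexes $\Delta_{\{c\}}$ are the $\Delta_J$. In total degree $i$, the Mayer--Vietoris spectral sequence of this cover has the terms $H_{i-|J|+1}(\Delta_J)$. By \eqref{eq:vanish}, those with $|J|\ge2$ vanish. So $H_i(\Delta')$ is spanned by the images of the groups $H_i(\Delta_{\{c\}})$, and \eqref{eq:ind} follows.
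\end{proof}

\section{Proof of Theorem \ref{THM:main}}\label{sec:main}

We prove the following repair theorem.

\begin{thm}\label{thm:repair}
There is an $\ep_0=2^{-\poly(n)}$ such that, for every graph $G$ on $n$ vertices and every $t\le n$,
\[
\ep_\MH(G,t)\le\ep_0\quad\Longrightarrow\quad\ep_\MH\big(G,t+k(\MH)\big)=0 .
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{THM:main}, assuming Theorem \ref{thm:repair}]
Let $W=2/\ep_0$ and $t=\chi_\MH(G;W)$. By Lemma~\ref{lem:dual}(2) we have $\ep_\MH(G,t)\le\ep_0$, so $\chi_\MH(G)\le t+k$. For the algorithm, estimate $\ep_\MH(G,t)$ within $\ep_0/4$ for each $t\le n$, and return the least $t$ whose estimate is at most $\ep_0/2$. Then $t\le\chi_\MH(G)$, and $\chi_\MH(G)\le t+k$ by Theorem~\ref{thm:repair}.
\end{proof}

\subsection{Random recoloring}
Let $L$ be a positive functional with $t$ colors and error $\ep<n^{-D}$. Put $T=t+k$, and let $F=[T]\setminus[t]$ be the set of new colors. For a proper partial coloring $\rho$ with values in $F$ and a permutation $\pi$ of $[T]$, define $\Phi_{\rho,\pi}:[t]^V\to[T]^V$ as follows: overwrite the given coloring by $\rho$, then apply $\pi$. There are $N\le2^{\poly(n)}$ such pairs. For functions $f\in\MF_D$ on $[T]^V$, set
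\[
L'(f)=\frac1N\sum_{\rho,\pi}L(f\circ\Phi_{\rho,\pi}).
\]
Each $x^\sigma\circ\Phi_{\rho,\pi}$ is zero or a monomial $x^{\sigma'}$ with $|\sigma'|\le|\sigma|$. In the latter case, if $\sigma$ is improper then so is $\sigma'$, because $\rho$ is proper and uses only new colors. Thus $L'$ is positive and has error at most $\ep$.

Fix a proper partial coloring $\beta$ with values in $[T]$, and an integer $e\geq0$ such that $x^\beta q^2$ is allowed for $q\in\MF_e$. Then $\|q\|_\beta=L'(x^\beta q^2)^{1/2}$ is a seminorm on $\MF_e$. Let $V'$ be the set of vertices not colored by $\beta$. Let $\MF'_j$ be the span of the $x^\sigma$ with domain in $V'$ and $|\sigma|\le j$, and let $\MI'_j$ be the span of those for which $\beta\cup\sigma$ is improper. Choose a set $\MB_j$ of monomials of degree $j$ that is a basis of $\MF'_j/(\MF'_{j-1}+\MI'_j)$, and put $\MB=\MB_0\cup\dots\cup\MB_e$. Then
\begin{equation}\label{eq:split}
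\MF'_e=\operatorname{span}\MB+\MI'_e .
\end{equation}

\begin{lemma}\label{lem:gap}
Every linear combination $q$ of $\MB$ satisfies $\|q\|_1\le2^{\poly(n)}\|q\|_\beta$.
\end{lemma}
\begin{proof}
By the definition of $k$, either $|\beta|+e\le k$, or $e=0$ and $|\beta|=k+1$.

In the second case it suffices to show $L'(x^\beta)\ge1/(tN)$. If $\beta$ uses at most $k$ colors, then $x^\beta\circ\Phi_{\rho,\pi}=1$ for some pair $(\rho,\pi)$. Otherwise $\beta$ is injective. Pick $v$ in its domain and $c\in[t]$ with $L(x_{vc})\ge1/t$. Let $\pi$ send $c$ to $\beta(v)$ and $F$ to the other colors of $\beta$, and let $\rho$ be $\pi^{-1}\circ\beta$ with $v$ removed. Then $x^\beta\circ\Phi_{\rho,\pi}=x_{vc}$, as needed.

Now assume $|\beta|+e\le k$. Let $q=q_0+\dots+q_j$, where $q_i\in\operatorname{span}\MB_i$ and $j\le e$. We claim that
\begin{equation}\label{eq:top}
\|q_j\|_1\le2^{\poly(n)}\|q\|_\beta .
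\end{equation}
Since $\|q-q_j\|_\beta\le\|q\|_\beta+\|q_j\|_1$, the lemma then follows by induction on $j$.

Let $S\subseteq V'$ with $|S|=j$. The numbers $L(x^\psi)$ for $\psi\in[t]^S$ are nonnegative and sum to one. Fix $\psi$ with $L(x^\psi)\ge t^{-j}$. It is proper, since $\ep<n^{-D}$. We apply Theorem~\ref{thm:cubes} to $G[S]$ with the following data. The partition consists of the $s\le t$ color classes of $\psi$. The list $A_v$ consists of the colors in $[T]$ that $\beta$ does not give to a neighbor of $v$. The set $A$ consists of the colors that $\beta$ does not use at all. Then $|A|\ge t+k-|\beta|\ge s+j$, so the cubes span the cycles on $S$.

Let $\partial(\tau,\alpha)$ be a cube. Together, $\beta$ and $\tau$ use at most $k$ colors, and $\alpha$ uses none of these. Hence there is a permutation $\pi$ with $\pi\circ\psi=\alpha$ such that $\pi(F)$ contains all colors of $\beta$ and $\tau$. For $U\subseteq S$, let $\Phi_U$ be the map given by $\pi$ and $\rho=\pi^{-1}\circ(\beta\cup\tau|_U)$. Then $x^\beta\circ\Phi_U=1$, and so $L((q\circ\Phi_U)^2)\le N\|q\|_\beta^2$. Consider
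\[
f=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,q\circ\Phi_U .
\]
By \eqref{eq:drop}, its value at $\phi\in[t]^V$ is the number $\langle\partial(\tau,\pi\circ\phi|_S),q\rangle$, which depends only on $\phi|_S$. Keeping only the contribution of $\phi|_S=\psi$ to $L(f^2)$, and then using the triangle inequality, we get
\begin{equation}\label{eq:cube}
t^{-j}\langle\partial(\tau,\alpha),q\rangle^2\le L(f^2)\le4^jN\|q\|_\beta^2 .
\end{equation}

The numbers $\langle\partial(\tau,\alpha),q\rangle$, for all $S$ and all cubes on $S$, are linear forms in the coefficients of $q_j$, with coefficients $0,\pm1$. Suppose that they all vanish. Then, for each $S$, the part of $q_j$ with domain $S$ is orthogonal to all cycles on $S$. It is therefore a combination of the linear forms that define the cycles. These are the $x^\sigma$ with domain $S$ and $\beta\cup\sigma$ improper, and the $x^\sigma$ whose domain is $S$ minus one vertex. So $q_j\in\MF'_{j-1}+\MI'_j$, which forces $q_j=0$. Thus the linear forms determine $q_j$, and \eqref{eq:top} follows from \eqref{eq:cube} and Lemma~\ref{lem:bits}(1).
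\end{proof}

\subsection{Removing the error}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Let $L$ have error $\ep\le\ep_0$, and construct $L'$ as above. We work with $T$ colors. If $1\in\MI_D$, then by Lemma~\ref{lem:bits}(1) the function $1$ is a combination $h$ of improper monomials with $\|h\|_1\le2^{\poly(n)}$. This gives $1=L'(h)\le2^{\poly(n)}\ep$, which is false for suitable $\ep_0$.

So there is a linear functional $L''$ on $\MF_D$ that agrees with $L'$ on $\MI_D$ and has $L''(1)=0$. By Lemma~\ref{lem:bits}(1), applied in the standard basis, we may assume that $|L''(x^\sigma)|\le2^{\poly(n)}\ep$ for all $|\sigma|\le D$. The functional $\hat L=L'-L''$ vanishes on $\MI_D$ and satisfies $\hat L(1)=1$.

Let $x^\beta q^2$ be allowed, with $q\in\MF_e$. If $\beta$ is improper, then $\hat L(x^\beta q^2)=0$. Otherwise we may replace $q$ by $q|_\beta\in\MF'_e$. Adding an element of $\MI'_e$ to $q$ changes $x^\beta q^2$ by an element of $\MI_D$. By \eqref{eq:split} we may therefore assume that $q\in\operatorname{span}\MB$. Lemma~\ref{lem:gap} now gives
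\[
\hat L(x^\beta q^2)\ge\|q\|_\beta^2-2^{\poly(n)}\ep\,\|q\|_1^2\ge0
\]
for suitable $\ep_0=2^{-\poly(n)}$. Hence $\hat L$ is a pseudo-coloring.
\end{proof}

\section{Application to the copositive program}\label{sec:cop}

In this section $\MH$ is $\MK^{(r)}$ or $\MQ^{(r)}$, and the $x_{vc}$ also denote real variables. We call a polynomial $mq^2$ \emph{allowed} if $m$ is a monomial, the degree is at most $r+2$, and $\deg q\le1$ in the case of $\MQ^{(r)}$. For the variables of block $t$, put
\[
s_v=\sum_cx_{vc},\qquad w_t=\frac1n\sum_vs_v,\qquad f_t=\sum_v(s_v-w_t)^2+2\sum_{uv\in E}\sum_cx_{uc}x_{vc}.
\]
A direct computation gives
\begin{equation}\label{eq:form}
x^TM_t(y,z)x=(t-y)w_t^2+znf_t .
\end{equation}

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
Every feasible point of \eqref{CPH} or \eqref{CPB} satisfies, for all $t\le n$,
\[
y\le t+n^4|z|\,\ep_\MH(G,t).
\]
\end{lemma}
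\begin{proof}
Setting all other variables to zero shows that $M_t(y,z)\in\MH$. Restrict its certificate to incidence vectors of colorings, where $s_v=w_t=1$, and apply a positive functional $L$ of least error. By \eqref{eq:form} we get $0\le t-y+znL(f_t)$. Finally, $|L(f_t)|\le n^3\ep_\MH(G,t)$.
\end{proof}

\subsection{Lower bounds}
The cone $\MH$ imposes no Boolean constraints. The next lemma recovers them by rounding the vertices independently.

\begin{lemma}\label{lem:round}
Let $\Lambda$ be a linear functional on the forms of degree $r+2$ in the variables of block $t$, and suppose that it is nonnegative on allowed forms. Then
\[
\Lambda(w_t^rf_t)\ge2^{-\poly(n)}\,\ep_\MH(G,t)^2\,\Lambda(w_t^{r+2}).
\]
\end{lemma}
\begin{proof}
We may assume that $\Lambda(w_t^{r+2})=1$ and $\gamma:=\Lambda(w_t^rf_t)\le1$. Extend $\Lambda$ to all polynomials of degree at most $r+2$ by homogenizing with $w_t$. It stays nonnegative on allowed polynomials.

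For a monomial $m$ of degree $i$, the form $(nw_t)^i-m$ has nonnegative coefficients. So $\Lambda(m)\le n^{r+2}$ for $i\le r+2$. For $i\le r$ and $uv\in E$, we obtain in the same way
\begin{equation}\label{eq:small}
\Lambda\big(m(s_v-1)^2\big)\le n^r\gamma,\qquad0\le\Lambda(m\,x_{uc}x_{vc})\le n^r\gamma .
\end{equation}
The Cauchy--Schwarz inequality for the form $(p,q)\mapsto\Lambda(mpq)$ on affine functions then gives $|\Lambda(m'(s_v-1))|\le n^{r+1}\sqrt\gamma$ for all monomials $m'$ of degree at most $r+1$. The products $m'(s_v-1)$ span the polynomials of degree at most $r+2$ that vanish on the affine space $\mathcal A=\{x:s_v=1\text{ for all }v\}$. By Lemma~\ref{lem:bits}(1), every such polynomial $p$ satisfies
\begin{equation}\label{eq:affine}
|\Lambda(p)|\le2^{\poly(n)}\sqrt\gamma\,\|p\|_1 .
\end{equation}

For $f\in\MF_D$, let $P_f$ be its expansion in the standard basis, read as a polynomial, and set $L(f)=\Lambda(P_f)$. On $\mathcal A$ we have $P_f(x)=\sum_{\phi\in[t]^V}f(\phi)\prod_vx_{v\phi(v)}$. By \eqref{eq:small} and \eqref{eq:affine}, $|L(x^\sigma)|\le2^{\poly(n)}\sqrt\gamma$ for improper $\sigma$. Also on $\mathcal A$, each vector $x_v=(x_{vc})_c$ satisfies
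\[
\Diag(x_v)=x_vx_v^T+\sum_{c<c'}x_{vc}x_{vc'}(e_c-e_{c'})(e_c-e_{c'})^T .
\]
Let $x^\beta q^2$ be an allowed term in $\MF_D$, where without loss of generality $q$ does not depend on the domain of $\beta$. Taking the tensor product of these matrix identities, we find that on $\mathcal A$
\[
P_{x^\beta q^2}=\sum_{\tau,\alpha}x^\beta x^\tau x^\alpha\big(P_{\langle\partial(\tau,\alpha),q\rangle}\big)^2 .
\]
The sum is over pairs of partial colorings with a common domain on which $\tau<\alpha$ pointwise. By \eqref{eq:drop}, every nonzero summand is an allowed polynomial. So \eqref{eq:affine} gives $L(x^\beta q^2)\ge-2^{\poly(n)}\sqrt\gamma\,\|q\|_1^2$. By Lemma~\ref{lem:bits}(2), mixing $L$ with the uniform average yields a positive functional of error at most $2^{\poly(n)}\sqrt\gamma$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $t_0\le n$ and $0<\ep,\delta\le1$, and suppose that $\ep_\MH(G,t)\ge\ep$ for all $t<t_0$. Then $(t_0-\delta,z)$ is feasible for \eqref{CPB} with $R=z=2^{\poly(n)}\ep^{-2}\delta^{-(r+2)/2}$.
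\end{lemma}
\begin{proof}
Let $Q$ be the quadratic form of the matrix in \eqref{CPB}. Let $w_{n+1},\dots,w_{n+4}$ be its last four variables divided by $n$, and put $w=w_1+\dots+w_{n+4}$. The cone generated by the allowed forms of degree $r+2$ is closed, because the integral of a form over the simplex bounds its Gram matrices. So it suffices to show that $\Lambda(w^rQ)\ge0$ for every nonzero $\Lambda$ in the dual cone.

Such a $\Lambda$ is nonnegative on monomials, so we may normalize $\Lambda(w^{r+2})=1$. Extend it to forms of lower degree by multiplying with powers of $w$. We have $\sum_i\Lambda(w_i^2)\ge1/(n+4)$, and the four diagonal entries are at least $1$. Hence \eqref{eq:form} gives
\[
\Lambda(Q)\ge\frac{\delta}{n+4}+\sum_{t<t_0}\big(z\Lambda(f_t)-n\Lambda(w_t^2)\big).
\]
Fix $t<t_0$ and let $a_i=\Lambda(w_t^i)\in[0,1]$. By Cauchy--Schwarz, $a_{i+1}^2\le a_ia_{i+2}$ for $i\le r$. As $a_0=1$, this gives $a_{r+2}\ge a_2^{(r+2)/2}$. By Lemma~\ref{lem:round},
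\[
\Lambda(f_t)\ge\Lambda(w_t^rf_t)\ge2^{-\poly(n)}\ep^2a_2^{(r+2)/2}.
\]
If $a_2\ge\delta/(n^2(n+4))$, then the summand for $t$ is nonnegative by the choice of $z$. Otherwise it is at least $-\delta/(n(n+4))$. Thus $\Lambda(Q)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:cop}, parts (1) and (2)]
Lemma~\ref{lem:upper} with $t=\chi_\MH(G)$ shows that $p_\MH(G)\le\chi_\MH(G)$. Feasible points of \eqref{CPB} are feasible for \eqref{CPH}. So Lemma~\ref{lem:lower}, with $t_0=\chi_\MH(G)$ and $\delta\to0$, gives the reverse inequality.

For (2), let $t_0$ be the least $t$ with $\ep_\MH(G,t)\le\ep_0$. By Theorem~\ref{thm:repair}, we have $t_0\ge\chi_\MH(G)-(r+1)$. Apply Lemma~\ref{lem:lower} with $\ep=\ep_0$ and $\delta=2^{-n}$.
\end{proof}

The same proofs apply if one requires each block $M_t(y,z)$ to lie in $\MH$ separately.

\section{Examples of pathological graphs}\label{sec:examples}

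A \emph{strict vector $3$-coloring} assigns unit vectors to the vertices so that adjacent vectors have inner product $-1/2$~\cite{KMS98}. We call a graph an \emph{obstacle} if each of its edges lies in a triangle and it has no strict vector $3$-coloring. Our examples are joins of obstacles. Recall that the \emph{join} of several graphs is their disjoint union together with all edges between different parts.

\begin{pro}\label{pro:join}
The join $G$ of $g=g(\MH)$ obstacles satisfies $\chi_\MH(G)\ge4g$.
\end{pro}

\begin{pro}\label{pro:block}
Fix $d\ge1$.
\begin{enumerate}
\item For every $\nu\geq1$ there is an obstacle $\Gamma$ with $\Theta(\nu)$ vertices and $\ep_{\ML^{(d)}}(\Gamma,3)\le2^{\poly(\nu)-2^\nu}$.
\item From an instance of semidefinite feasibility one can compute, in polynomial time, a graph $\Gamma$ with the following property. If the instance is feasible, then $\ep_{\ML^{(d)}}(\Gamma,3)=0$. Otherwise, $\Gamma$ is an obstacle.
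\end{enumerate}
\end{pro}

\begin{proof}[Proof of Theorems \ref{THM:tight} and \ref{THM:cop}(3), assuming both propositions]
Choose $d$ at least as large as the degrees of $\MH$ and $\MH'$. Since $x^\beta q^2=(x^\beta q)^2$, a functional that is positive at level $\ML^{(d)}$ is positive at both levels.

Let $G$ be the join of $g$ copies of a graph $\Gamma$ from Proposition~\ref{pro:block}. Give each copy three colors of its own, and take the product of functionals of least error. The product is positive at level $\ML^{(d)}$, because Kronecker products preserve positive semidefiniteness. By Lemma~\ref{lem:dual}(1),
\[
\ep_{\ML^{(d)}}(G,3g)\le\ep_{\ML^{(d)}}(\Gamma,3).
\]
The claims now follow from Proposition~\ref{pro:join}, Lemma~\ref{lem:dual}(2) and Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Joins of obstacles}

\begin{proof}[Proof of Proposition \ref{pro:join}]
Suppose that $L$ is a pseudo-coloring of $G$ with $4g-1$ colors. For a clique $X$, put $x_{Xc}=\sum_{v\in X}x_{vc}$. This function is idempotent modulo $\MI_2$. So any two cliques $X,Y$ satisfy
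\begin{equation}\label{eq:xor}
(x_{Xc}-x_{Yc})^2\equiv x_{Xc}(1-x_{Yc})+x_{Yc}(1-x_{Xc})\pmod{\MI_2}.
\end{equation}

Let $p\in\MF_{D-2}$ be such that $L(p)>0$ and the form $(f,f')\mapsto L(pff')/L(p)$ is positive semidefinite on $\MF_1$. We claim that each part of the join contains triangles $X,Y$ such that
\begin{equation}\label{eq:differ}
L\big(p\,(x_{Xc}-x_{Yc})^2\big)>0\quad\text{for some color }c .
\end{equation}
To see this, take one copy of the resulting inner product space for each color. In their direct sum, the $\xi_v=(x_{vc})_c$ are unit vectors, and adjacent ones are orthogonal. If \eqref{eq:differ} fails in some part, then all its triangles have the same vector sum $h$. We have $\|h\|^2=3$, and $\langle h,\xi_v\rangle=1$ for every $v$ in such a triangle. So the vectors $\sqrt{3/2}\,(\xi_v-h/3)$ give a strict vector $3$-coloring of that part, a contradiction.

\emph{The case $\MH=\ML^{(g)}$.} Apply \eqref{eq:differ} to the parts in turn. In part $i$ take $p=(f_1\cdots f_{i-1})^2$, and let $f_i=x_{X_ic_i}-x_{Y_ic_i}$ be the resulting difference. We arrive at $L(f_1^2\cdots f_g^2)>0$. Expand this using \eqref{eq:xor}. After exchanging some $X_i$ with $Y_i$, we obtain
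\[
L\Big(\prod_{i=1}^gx_{X_ic_i}(1-x_{Y_ic_i})\Big)>0 .
\]
The colors $c_i$ are distinct, since otherwise the product lies in $\MI_{2g}$. The set $Y=Y_1\cup\dots\cup Y_g$ is a clique of size $3g$. Put $u_c=1-x_{Yc}$, and $u_J=\prod_{c\in J}u_c$ for a set $J$ of colors. As $X_i$ is completely joined to $Y\setminus Y_i$, we may replace $1-x_{Y_ic_i}$ by $u_{c_i}$:
\begin{equation}\label{eq:pos}
L\big(x_{X_1c_1}\cdots x_{X_gc_g}\cdot u_{\{c_1,\dots,c_g\}}\big)>0 .
\end{equation}
On the other hand, the $u_c$ are idempotent modulo $\MI_2$, and $\sum_cu_c=(4g-1)-3g=g-1$. Hence
\[
\sum_{|J|=g}u_J^2\equiv\sum_{|J|=g}u_J\equiv\binom{\sum_cu_c}{g}=0\pmod{\MI_{2g}} .
\]
So $L(u_J^2)=0$ whenever $|J|=g$. By Cauchy--Schwarz, this contradicts \eqref{eq:pos}.

\emph{The case $\MH=\MK^{(r)}$.} Here $2g\le r+2$, so $L$ restricts to a pseudo-coloring at level $\ML^{(g)}$, and the previous case applies.

\emph{The case $\MH=\MQ^{(r)}$.} Here $4(g-1)\le r$. For $i=0,\dots,g-1$, we find an injective partial coloring $\beta$ of $4i$ vertices from the first $i$ parts with $L(x^\beta)>0$. Given such a $\beta$ with $i<g-1$, apply \eqref{eq:differ} and \eqref{eq:xor} with $p=x^\beta$. This gives a vertex $v$ and a triangle $Y$ in part $i+1$ with $L(x^\beta x_{vc}(1-x_{Yc}))>0$. So some proper extension of $\beta$ to $Y\cup\{v\}$ has positive value and uses four further colors.

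For the final $\beta$, only three colors are unused. Let $X$ be a triangle in the last part. We have $L(x^\beta x_{Xc}^2)=0$ for the used colors. Summing over the unused colors gives
\[
\sum_cL\big(x^\beta(1-x_{Xc})^2\big)=\sum_cL\big(x^\beta(1-x_{Xc})\big)=(3-3)L(x^\beta)=0 .
\]
So, up to null vectors, $x_{Xc}$ does not depend on $X$. This contradicts \eqref{eq:differ}.
\end{proof}

\subsection{From quadratic equations to graphs}
It remains to prove Proposition~\ref{pro:block}. Put $\ell=24d$ and $N=\ell+10$. Let $\mathcal S$ be a system of equations $F(u)=0$ of degree at most two with integer coefficients. We construct a graph $\Gamma(\mathcal S)$ in three steps.

\emph{Counting.} Represent $u_i$ as $\sum_{l=1}^{2N}y_{il}-N$, with Boolean variables $y_{il}$. For each equation write $F(\rho_1-N,\rho_2-N,\dots)=P(\rho)-Q(\rho)$, where $P,Q$ have nonnegative integer coefficients and constant terms at least $N$. Substitute $\rho_i=\sum_ly_{il}$ and expand. The equation becomes
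\[
\sum_{i\in I}a_i=\sum_{j\in J}b_j,
\]
where the $a_i,b_j$ are multilinear monomials in $y$ of degree at most two, with repetitions allowed.

\emph{Bijections.} For each equation introduce Boolean variables $z_{ij}$ $(i\in I,\ j\in J)$, and require that the \emph{defects}
\begin{equation}\label{eq:defects}
\sum_jz_{ij}-a_i\quad(i\in I),\qquad\sum_iz_{ij}-b_j\quad(j\in J)
\end{equation}
vanish. Add a Boolean variable for each quadratic monomial and for each partial sum along a row or column of $z$. The requirements then become constraints of the types $v=v'v''$, $v=v'+v''$ and $1=v'+v''$, each on distinct variables.

\emph{Gadgets.} Start with three palette vertices $0,1,2$ and one vertex for each Boolean variable. For a constraint with satisfying assignments $\alpha_1,\dots,\alpha_m$, add a copy of the graph on $\Z_3^m$ in which two tuples are adjacent if they differ in every coordinate. Identify $(c,\dots,c)$ with the palette vertex $c$. For each variable $v$ of the constraint, identify $(\alpha_1(v),\dots,\alpha_m(v))$ with $v$. These tuples are all distinct, so every edge of $\Gamma(\mathcal S)$ lies in a triangle. Each equation $F$ contributes $\poly(\|F\|_1)$ vertices.

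A \emph{vector solution} of $\mathcal S$ consists of a unit vector $\mathbf 1$ and vectors $\mathbf u_i$ that satisfy the equations when $u_iu_j$ is read as $\langle\mathbf u_i,\mathbf u_j\rangle$ and $u_i$ as $\langle\mathbf u_i,\mathbf 1\rangle$.

\begin{lemma}\label{lem:sound}
If $\mathcal S$ has no vector solution, then $\Gamma(\mathcal S)$ is an obstacle.
\end{lemma}
\begin{proof}
Let $\xi$ be a strict vector $3$-coloring. The vectors of a triangle sum to zero. So, in each gadget, $\xi(a)+\xi(a+e)+\xi(a+2e)=0$ for all $a\in\Z_3^m$ and $e\in\{\pm1\}^m$. The Fourier coefficient of $\xi$ at $\lambda\in\Z_3^m$ therefore vanishes if $\lambda\cdot e=0$ for some such $e$. This is the case unless $\lambda$ has exactly one nonzero entry. Hence $\xi(a)=\sum_l\xi_l(a_l)$ for some maps $\xi_l$ on $\Z_3$. Taking mixed differences of the constant function $\|\xi(a)\|^2$ shows that the vectors $h_l=(\xi_l(1)-\xi_l(0))/\sqrt3$ are pairwise orthogonal.

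Using the palette, define the unit vector $\mathbf 1=(\xi(1)-\xi(0))/\sqrt3$, and put $\mathbf v=(\xi(v)-\xi(0))/\sqrt3$ for each Boolean variable $v$. In a gadget we have $\mathbf 1=\sum_lh_l$ and $\mathbf v=\sum_l\alpha_l(v)h_l$. So the inner products of these vectors are the moments of the distribution that gives $\alpha_l$ probability $\|h_l\|^2$. It follows that the numbers $\langle\mathbf v,\mathbf 1\rangle=\|\mathbf v\|^2$ satisfy all linear constraints, and that $\langle\mathbf v,\mathbf 1\rangle=\langle\mathbf v',\mathbf v''\rangle$ whenever $v=v'v''$. Summing \eqref{eq:defects} over rows and over columns shows that the vectors $\mathbf u_i=\sum_l\mathbf y_{il}-N\mathbf 1$ form a vector solution.
\end{proof}

\subsection{From real solutions to pseudo-colorings}
We work with multilinear polynomials in $y$ and $z$. In the weighted degree $\wdeg$, each $y$-variable counts $1$ and each $z$-variable counts $4$. A linear functional $L$ on these polynomials is \emph{$\ell$-positive} if $L(mq^2)\ge0$ whenever $m$ is a monomial and $\wdeg m+2\wdeg q\le\ell$. Write $(\kappa)_j=\kappa(\kappa-1)\cdots(\kappa-j+1)$.

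\begin{lemma}[Grigoriev \cite{Gri01}]\label{lem:knap}
Let $\rho\in[\ell,2N-\ell]$ be real. On multilinear polynomials in $y_1,\dots,y_{2N}$, define $L_\rho(\prod_{l\in S}y_l)=(\rho)_{|S|}/(2N)_{|S|}$. Then $L_\rho(q^2)\ge0$ if $\deg q\le\ell$, and $L_\rho(h(\sum_ly_l-\rho))=0$ if $\deg h<2N$.
\end{lemma}

The next lemma provides a bijection between two sets of the same real size $\kappa$. It is proved in Appendix~\ref{app}. For $M\subseteq I\times J$ put $z^M=\prod_{(i,j)\in M}z_{ij}$. Define a map $\EE$, linear over the polynomials in all other variables, by
\[
\EE z^M=\frac1{(\kappa)_{|M|}}\prod_{(i,j)\in M}a_ib_j
\]
if $M$ is a matching with $|M|<\kappa+1$, and $\EE z^M=0$ otherwise. It does not increase $\wdeg$.

\begin{lemma}\label{lem:bij}
Let $\ell\geq0$ be any integer, and let $\kappa>\ell/4+1$. Let $L$ be an $\ell$-positive functional on the polynomials not involving the matrix $(z_{ij})$. Suppose that
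\begin{equation}\label{eq:count}
L\Big(h\Big(\sum_ia_i-\kappa\Big)\Big)=L\Big(h\Big(\sum_jb_j-\kappa\Big)\Big)=0\qquad(\wdeg h\le\ell+6).
\end{equation}
Then $L'=L\circ\EE$ is $\ell$-positive, and $L'(h\delta)=0$ for every defect $\delta$ in \eqref{eq:defects} and every $h$ with $\wdeg h\le\ell+4$.
\end{lemma}

Let $\Omega$ be the set of Boolean assignments in which every matrix $z$ is a matching. A functional that annihilates all monomials containing a non-matching depends only on the restriction of its argument to $\Omega$.

\begin{lemma}\label{lem:push}
Let $L$ be an $\ell$-positive functional with $L(1)=1$ that depends only on restrictions to $\Omega$. Suppose that $|L(h\delta)|\le\eta\|h\|_1$ for all defects $\delta$ and all $h$ with $\wdeg h\le\ell+4$. Then $\ep_{\ML^{(d)}}(\Gamma(\mathcal S),3)\le\poly(n)\,\eta$, where $n$ is the number of vertices.
\end{lemma}
\begin{proof}
On $\Omega$, the products and partial sums are $\{0,1\}$-valued polynomials of weighted degree at most $4$. Map each point of $\Omega$ to a coloring $\Psi$ as follows. Palette vertices get their own color, and variable vertices get their value. If the variables of a constraint take the satisfying assignment $\alpha_l$, color each tuple $a$ of its gadget by $a_l$. If the constraint is violated, color the remaining vertices of its gadget by $0$.

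Each $x_{vc}\circ\Psi$ is given by a polynomial of weighted degree at most $12$. So $f\mapsto L(f\circ\Psi)$ is positive at level $\ML^{(d)}$. An edge can be monochromatic only if its constraint is violated. Only the last constraint of a row or column can be violated, and the indicator of this event is $\delta^2$ for the corresponding defect $\delta$. So if $\sigma$ is improper and $|\sigma|\le2d$, then $x^\sigma\circ\Psi$ is either zero or equal to $h\delta$ with $h=(x^\sigma\circ\Psi)\delta$. Here $\wdeg h\le\ell+4$ and $\|h\|_1\le\poly(n)$.
\end{proof}

Now suppose that $\mathcal S$ has a real solution $u$ with entries in $[-1,1]$. Put $\rho_i=N+u_i$, and take the product of the functionals $L_{\rho_i}$. By Lemma~\ref{lem:knap} it is $\ell$-positive, and it satisfies \eqref{eq:count} for each equation with $\kappa=P(\rho)=Q(\rho)\ge N$. Apply Lemma~\ref{lem:bij} to the equations one at a time. Each step preserves the identities for the other equations, as $\EE$ does not increase $\wdeg$. We call the result the \emph{canonical functional} of $u$. It satisfies the hypotheses of Lemma~\ref{lem:push} with $\eta=0$.

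\begin{proof}[Proof of Proposition \ref{pro:block}]
Both parts use the system
\begin{equation}\label{eq:chain}
2u_0=1,\qquad u_{i+1}=u_i^2\quad(0\le i<\nu).
\end{equation}
Its real solution has $u_\nu=2^{-2^\nu}$. Every vector solution has $\langle\mathbf u_\nu,\mathbf 1\rangle>0$, because $\|\mathbf u_i\|^2\ge\langle\mathbf u_i,\mathbf 1\rangle^2$.

(1) Let $\mathcal S$ consist of \eqref{eq:chain} and the equation $u_\nu=0$. By Lemma~\ref{lem:sound}, $\Gamma(\mathcal S)$ is an obstacle, and it has $\Theta(\nu)$ vertices. Let $L$ be the canonical functional for \eqref{eq:chain} alone, and put $\eta=2^{-2^\nu}$. Define $L^*$ with the same maps $\EE$, but with $\rho_\nu=N$ in place of $N+\eta$. As $\ell$ and $N$ are constants,
\[
|L^*(f)-L(f)|\le O(\eta)\,\|f\|_1\qquad(\wdeg f\le\ell+8).
\]
The functional $L_N$ is the uniform average over the $N$-subsets of $[2N]$. So $L^*$ depends only on restrictions to the set $\Omega_0$ of assignments in which all matrices $z$ introduced so far are matchings and $\sum_ly_{\nu l}=N$.

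By Lemma~\ref{lem:bits}(2), mixing $L^*$ with weight $2^{\poly(\nu)}\eta$ of the uniform average on $\Omega_0$ gives an $\ell$-positive functional. It satisfies \eqref{eq:count} exactly for the equation $u_\nu=0$, so we can extend it by Lemma~\ref{lem:bij}. The extension annihilates the required multiples of the defects of this last equation. For the other defects, comparison with $L$ shows that the hypothesis of Lemma~\ref{lem:push} holds with $2^{\poly(\nu)}\eta$ in place of $\eta$. This proves (1).

(2) By a theorem of Porkolab \& Khachiyan~\cite{PK97}, a feasible instance of bit size $s$ has a solution $X$ with $\operatorname{Tr}X\le2^{2^\nu}$, where $\nu=\poly(s)$. Let $\mathcal S$ consist of \eqref{eq:chain} and the equations
\[
Y=UU^T,\qquad\langle A_i,Y\rangle=b_iu_\nu,
\]
in the entries of square matrices $Y$ and $U$. To make the coefficients small, divide the linear equations by $2^s$ and expand their coefficients in binary. For each variable $v$ in them, represent $v/2,\dots,v/2^s$ by new variables, linked by equations of the form $2v''=v'$. Then $\Gamma(\mathcal S)$ has polynomial size.

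If the instance is feasible, then $Y=2^{-2^\nu}X$ gives a real solution with entries in $[-1,1]$. Its canonical functional shows that $\ep_{\ML^{(d)}}(\Gamma(\mathcal S),3)=0$. Conversely, in any vector solution the matrix $(\langle\mathbf Y_{ab},\mathbf 1\rangle)_{a,b}$ is a sum of Gram matrices, and dividing it by $\langle\mathbf u_\nu,\mathbf 1\rangle>0$ solves the instance. So an infeasible instance gives an obstacle, by Lemma~\ref{lem:sound}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:bij}}\label{app}

\emph{The defects.} By symmetry and linearity, it suffices to consider $\delta=\sum_jz_{ij}-a_i$ and $h=mz^M$. Here $m$ is a monomial in the other variables, and $M$ is a matching of size $\mu\le\ell/4+1<\kappa$. If $M$ covers $i$, then $\EE(h\delta)=0$. Otherwise,
\[
\EE(h\delta)=\frac{a_i\,\EE h}{\kappa-\mu}\Big(\sum_jb_j-\kappa\Big),
\]
which $L$ annihilates by \eqref{eq:count}.

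\emph{Conditioning.} We prove positivity by induction on $\ell$; note that we do not assume $L(1)=1$. Monomials containing a non-matching contribute zero. Let $mz^M$ be a monomial of weighted degree $w$ with $0<w\le\ell$, where $M$ is a matching. Obtain $\bar q$ from $q$ by setting the variables of $M$ to $1$, and all other variables in their rows and columns to $0$.

The functional $L_1(f)=L(f\,\EE(mz^M))$ satisfies the hypotheses of the lemma for the remaining rows and columns, with parameters $\ell-w$ and $\kappa-|M|$. Its extension satisfies $L_1'(\bar q^2)=L'(mz^Mq^2)$. By induction,
\begin{equation}\label{eq:cond}
L'(mz^Mq^2)\ge0\qquad\text{whenever }w+2\wdeg\bar q\le\ell .
\end{equation}
It remains to show that $L'(q^2)\ge0$ for $q\in\MW$, where $\MW$ is the span of the monomials $mz^M$ of weighted degree at most $\ell/2$ with $M$ a matching.

\emph{The Dirichlet form of random transpositions.} Let $\theta_{jj'}$ exchange columns $j$ and $j'$ of $z$. For $p,q\in\MW$, put
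\[
\mathcal E(p,q)=\frac12\sum_{\{j,j'\}}L'\big(b_jb_{j'}(p-\theta_{jj'}p)(q-\theta_{jj'}q)\big).
\]
We claim that $\mathcal E(p,p)\ge0$. Let $f=p-\theta_{jj'}p$ be nonzero, so that $\ell\ge8$. The identities for the defects give
\[
L'(b_jb_{j'}f^2)=\sum_{i\ne i'}L'(z_{ij}z_{i'j'}f^2).
\]
Every monomial of $f$ meets column $j$ or $j'$. Hence $\wdeg\bar f\le\ell/2-4$, and each summand is nonnegative by \eqref{eq:cond}.

\emph{Its generator.} We have $\EE(b_jb_{j'}\theta_{jj'}f)=\EE(b_jb_{j'}f)$ for every $f$. Therefore
\[
\mathcal E(p,q)=\sum_{\{j,j'\}}L'\big(b_jb_{j'}\,p\,(q-\theta_{jj'}q)\big).
\]
Let $q=mz^M$, let $\mu=|M|$, and let $J_M$ be the set of columns of $M$. Under $L'$, a factor $b_j$ is absorbed by any variable of column $j$. So a pair inside $J_M$ contributes $q-\theta_{jj'}q$. For $(i,j)\in M$, the pairs $\{j,j'\}$ with $j'\notin J_M$ together contribute
\[
(\kappa-\mu)q-\big(m\,a_ib_j\,z^{M\setminus\{(i,j)\}}-q\big),
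\]
by \eqref{eq:count} and the identity for row $i$. Pairs outside $J_M$ contribute nothing. Thus $\mathcal E(p,q)=L'(p\cdot Tq)$, where the linear map $T:\MW\to\MW$ is given on monomials by
\[
Tq=\mu(\kappa-\mu+1)\,q+\sum_{\{j,j'\}\subseteq J_M}(q-\theta_{jj'}q)-\sum_{(i,j)\in M}m\,a_ib_j\,z^{M\setminus\{(i,j)\}} .
\]
Since $\mathcal E$ is symmetric, $T$ is self-adjoint for the bilinear form $L'(pq)$.

\emph{Conclusion.} The map $T$ is block triangular with respect to $\mu$. It vanishes on the subspace $\MW_0$ where $\mu=0$. For $\mu\ge1$, its diagonal block is a positive multiple of the identity plus a graph Laplacian. Hence $\MW=\MW_0\oplus\MW_+$, where $\MW_+$ is $T$-invariant and all eigenvalues of $T$ on $\MW_+$ are positive. As $\MW_+=T\MW_+$, the two summands are orthogonal for $L'(pq)$.

Hermite interpolation of $\lambda^{-1/2}$ at these eigenvalues gives a real polynomial $\varphi$ such that $T\varphi(T)^2$ is the identity on $\MW_+$. For $q=q_0+q_+\in\MW_0\oplus\MW_+$, we conclude that
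\[
L'(q^2)=L(q_0^2)+\mathcal E\big(\varphi(T)q_+,\varphi(T)q_+\big)\ge0 .
\]
This completes the proof. \qed

\end{document}
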